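# How Local Is h-Hop Independence? Query Bounds for Connected Submodular Maximization on Minor-Free Graphs and Expanders

Claude

*Autonomous unpublished manuscript*

***Abstract*— A submodular function on a network is h-hop independent if it adds up over node sets that are at least h hops apart. We ask whether such a function can be optimized from few evaluations, as a local function can. For fixed $h\ge2$ and every connected graph excluding a fixed minor, we show that the number of value queries needed for a $(1-\epsilon)$-approximate connected solution is exponential in the maximum number of leaves of a subtree of depth $\Theta(1/\epsilon)$. The bounds match up to the constant in the depth, an $O(\log(1/\epsilon))$ factor in the exponent, and a factor of $n$, the number of nodes. For small $\epsilon$ and up to the factor $n$, the number is $2^{\Theta((h/\epsilon)^2)}$ on large square grids and $2^{2^{\Theta(h/\epsilon)}}$ on large complete binary trees. We then prove that, on any graph, every monotone submodular function with singleton values at most one is within $3b$ of an h-hop independent one. Here $b$ is the largest possible size of the smaller of two sets at least h hops apart, and the bound is optimal up to a constant factor. Consequently, beating $1-1/e$ by a constant takes $2^{\Omega(n)}$ queries on Ramanujan graphs of sufficiently large constant degree, even for $h=2$.**

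***Index Terms*— Connected submodular maximization, h-hop independence, query complexity, padded partitions, expanders.**

## I. INTRODUCTION

Consider deploying $K$ UAVs that must form a connected network. The value of a deployment has diminishing returns, and two groups of UAVs that are far apart serve different users. Xu *et al.* [1] abstracted these features into the *h-hop independently submodular maximization problem*. Its objective $f$ is monotone and submodular, and $f(A\cup B)=f(A)+f(B)$ whenever $A$ and $B$ are at least $h$ hops apart. They gave a $\frac{1-1/e}{2h+3}$-approximation algorithm that accesses $f$ only by evaluating it.

The definition suggests that $f$ is local, meaning that the gain of a node depends only on the chosen nodes near it. Khuller *et al.* [2] had assumed exactly this. Under their assumption, $O(n)$ evaluations determine $f$ on a bounded-degree network with $n$ nodes.

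The definition in [1] is weaker, however. On a path with $n$ nodes, $f(S)=\min\{|S|,n-1\}$ is 2-hop independent, yet the gain of one end depends on the other end.

Is this a curiosity, or can such long-range effects hide the good solutions? In this paper, we ask *how many evaluations of $f$ are needed to solve the problem almost optimally on a given network.*

### A. Main Contributions

Our results hold for every $h\ge2$.

(i) We identify the parameter that governs the answer on each minor-free network. It is the maximum number of leaves of a subtree of depth about $1/\epsilon$, where $\epsilon$ is the allowed relative error (Theorem 1). The lower bound holds on all networks.

(ii) We determine, up to a constant factor and on every network, how far a submodular function with bounded singleton values can be from the h-hop independent ones (Theorem 2). On strong expanders this distance is a small fraction of $n$. The $1-1/e$ barrier for arbitrary submodular functions then persists at constant degree and logarithmic girth (Theorem 3).

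(iii) We obtain the tight bounds of Table I. In particular, binary trees are exponentially harder in the exponent than the UAV grids of [1].

**TABLE I.** Queries for ratio $1-\epsilon$, up to a factor $n$, for small $\epsilon$ and large networks. The last column takes $h$ and the degree to be constant.

| Network | h-hop independent $f$ | Local $f$, exact solution |
|---|---|---|
| Square grid | $2^{\Theta((h/\epsilon)^2)}$ | $O(1)$ |
| Complete binary tree | $2^{2^{\Theta(h/\epsilon)}}$ | $O(1)$ |
| Non-bipartite Ramanujan graph of large constant degree | $2^{\Theta(n)}$ | $O(1)$ |

Our upper bounds count queries. We bound the running time only on trees. The lower bounds concern the whole class defined in [1], and do not apply to its coverage examples, which are local.

Section II fixes the model. Sections III and IV give the algorithm and the matching bounds. Section V treats expanders, and Section VI grids and trees. Sections VII and VIII discuss related work and open questions.

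## II. PRELIMINARIES

### A. Network Model

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and hop distance $l(\cdot,\cdot)$. Let $\Gamma_r(C)$ be the set of nodes within $r$ hops of $C$, and let $\mathrm{vol}(r)=\max_v|\Gamma_r(v)|$.

Denote by $\lambda(r)$ the maximum number of leaves of a rooted subtree of $G$ of depth at most $r$. The root does not count as a leaf.

For node weights $w$, we write $w(S)=\sum_{v\in S}w(v)$. Logarithms are base 2.

### B. Problem Definition

Monotone submodular functions are always assumed to vanish on $\emptyset$. Such a function $f$ is *h-hop independent* if $f(A\cup B)=f(A)+f(B)$ for all non-empty $A,B$ with $l(A,B)\ge h$. A 2-hop independent function is h-hop independent for every $h\ge2$.

Given $K\le n$, the problem is to maximize $f(S)$ over connected sets $S$ of $K$ nodes. Denote the optimum by $OPT$. By monotonicity, allowing fewer than $K$ nodes changes nothing. Our hard instances have rational values with a common denominator, so they scale to the integer values required in [1].

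An algorithm knows $G,h,K,\epsilon$, and learns about $f$ through queries for values $f(S)$. Let $Q(G,h,\epsilon)$ be the least $q$ such that some randomized algorithm, for all $f$ and $K$, makes at most $q$ queries and returns a solution of value at least $(1-\epsilon)OPT$ with probability at least $2/3$.

### C. Padded Partitions

We say that $G$ has *padding parameter* $\pi\ge1$ if the following holds for all $h\ge2$ and $0<\epsilon<1$. There is a random partition of $V$ into clusters of diameter at most $\pi h/\epsilon$, measured in $G$, such that for each $v$ the set $\Gamma_{h-1}(v)$ lies in one cluster with probability at least $1-\epsilon/3$.

Graphs with no $K_t$ minor have $\pi=O(t)$, and their partitions can be sampled in polynomial time [4, Theorem 3]. Every graph has $\pi=O(\log n)$ [5].

### D. Local Functions

Call $f$ *local* if the gain $f(S\cup\{v\})-f(S)$ depends only on $S\cap\Gamma_{h-1}(v)$. The special submodular functions of [2] are local with $h=3$. Every h-hop independent coverage function is local too, since two nodes $h$ or more hops apart cannot cover a common item of positive weight.

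A local function is determined by its values on the subsets of the balls $\Gamma_{h-1}(v)$. Hence $n\,2^{\mathrm{vol}(h-1)}$ queries solve the problem exactly. This gives the last column of Table I.

## III. APPROXIMATION ALGORITHM

### A. Basic Idea

We discard the value of the nodes near cluster boundaries, although they may still serve as relays. What remains of $f$ is a sum over the clusters. Each term needs to be evaluated only on the sets that a connected solution can induce.

### B. Approximation Algorithm

**Algorithm 1**

1. Sample a partition $\mathcal P$ as in Section II-C.
2. Let $X$ be the set of nodes $v$ for which $\Gamma_{h-1}(v)$ lies in one cluster.
3. For each $P\in\mathcal P$, query $f$ once on each distinct set $S\cap X\cap P$, where $S$ ranges over the connected sets of $G$.
4. Return a connected $K$-set maximizing $F(S)=\sum_{P\in\mathcal P}f(S\cap X\cap P)$.

## IV. ANALYSIS OF THE QUERY COMPLEXITY

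**Proof roadmap:** Lemmas 1 and 2 analyze Algorithm 1. Lemma 3 gives functions that are hard under a cardinality constraint. Lemmas 4 and 5 place them on the leaves of any subtree, at a price proportional to its depth.

### A. The Upper Bound

*Lemma 1:* Algorithm 1 returns a $(1-\epsilon)$-approximate solution with probability at least $2/3$.

*Proof:* Nodes of $X$ in different clusters are at least $h$ hops apart. Thus $F(S)=f(S\cap X)\le f(S)$.

Order an optimal solution $S^*$, and let $p(v)\ge0$ be the gain of $v$ over its predecessors. Then $p(S^*)=OPT$, and submodularity gives $F(S^*)\ge p(S^*\cap X)$. The expectation of $p(S^*\setminus X)$ is at most $\epsilon\,OPT/3$. Markov's inequality completes the proof. □

*Lemma 2:* For every node $v$ and integer $r\ge1$, the connected sets of $G$ have at most $(r+1)^{33\lambda(3r)}$ distinct intersections with $\Gamma_r(v)$.

*Proof:* Write $\lambda=\lambda(3r)$. Let $T$ be a breadth-first tree of $\Gamma_r(v)$ rooted at $v$. A *chord* is an edge of $G[\Gamma_r(v)]$ outside $T$. Let $Y$ be the set of nodes that lie on a chord and are the only child of their parent. We first show that $|Y|\le7\lambda$.

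For $y\in Y$, fix a chord $(y,x_y)$. The levels of $y$ and $x_y$ differ by at most one. Let $A_y$ consist of those nodes on the tree path from $x_y$ to $v$ whose level is at least that of $y$. Then $|A_y|\le2$ and $y\notin A_y$.

Draw an arc from $y$ to $y'\in Y$ if $y'\in A_y$ or if $x_y$ is the parent of $y'$. This digraph has no loops and has out-degree at most 3. It is therefore 7-colorable, and has an independent set $Y'$ with $|Y'|\ge|Y|/7$.

Make $x_y$ the new parent of each $y\in Y'$. No node of $A_y$ changes its parent. Hence, from any node of level $j\ge1$, the parent pointers reach level $j-1$ within three steps. They form a tree of depth at most $3r$. The old parent of each $y\in Y'$ loses its only child and gains none, so it becomes a leaf. Thus $|Y'|\le\lambda$.

The tree $T$ has at most $\lambda$ leaves. So it has at most $\lambda-1$ nodes with several children, and at most $2\lambda$ nodes with a sibling. Call a node *special* if it is the root, is a leaf, has several children, or lies on a chord. The root lies on no chord, so there are at most $1+\lambda+(\lambda-1)+7\lambda+2\lambda=11\lambda$ special nodes.

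Every other node of $T$ has level below $r$ and has degree 2 in $G$. These nodes form paths of at most $r$ nodes, each directly above a different special node. A connected set meets such a path in an interval or in the complement of an interval, which allows at most $(r+1)^2$ possibilities. The total is at most $(2(r+1)^2)^{11\lambda}\le(r+1)^{33\lambda}$. □

### B. A Hidden Set

The next lemma is a version of the classical construction of Nemhauser and Wolsey [6]. We prove it because we need a hidden set of linear size and an exponentially small error.

*Lemma 3:* Let $m\ge2$ and $d\ge1$ be integers, let $k=md$, and let $Z$ be a set of $N\ge9m^3d$ elements. There are monotone submodular functions $g_0$ and $g_R$ on $Z$, one for each $k$-subset $R$, with all gains in $[0,1]$, such that:

(a) $g_R(R)\ge(1-2/m)k$;

(b) $g_0(Y)\le(1-1/e+1/m)k$ whenever $|Y|\le k$;

(c) for uniformly random $R$, an algorithm making at most $q$ queries to $g_R$ outputs a set $Y$ with $g_R(Y)\ne g_0(Y)$ with probability at most $(q+1)2^{-d}$.

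*Proof:* Let $\psi(j)=\max\{(1-1/k)^j-1/m,\,0\}$. With $i=|Y\cap R|$ and $j=|Y\setminus R|$, define
$$g_0(Y)=k\psi(0)-k\psi(|Y|),$$
$$g_R(Y)=k\psi(0)-\big(k-(i-d)^+\big)\,\psi\big(j+\min\{i,d\}\big),$$
where $x^+=\max\{x,0\}$.

Put $a(j)=k(\psi(j)-\psi(j+1))$. Since $\psi$ is convex and $\psi(j+1)\le(1-1/k)\psi(j)$, the sequence $a$ is nonincreasing and $\psi(j)\le a(j)\le1$. The gains of $g_0$ are $a(|Y|)$. The gains of $g_R$ are:

- $(1-(i-d)^+/k)\,a(j+\min\{i,d\})$ for an element outside $R$;
- $a(i+j)$ for an element of $R$ when $i<d$;
- $\psi(j+d)$ for an element of $R$ when $i\ge d$.

Each element's gain lies in $[0,1]$ and is nonincreasing in $i$ and $j$. This proves monotonicity and submodularity.

Part (a) follows from $g_R(R)=k\psi(0)-d\psi(d)$. Part (b) follows from $(1-1/k)^k\ge1/e-1/k$ and $k\ge m$.

For (c), note that $g_R(Y)=g_0(Y)$ if $i\le d$. The same holds if $j\ge mk$, since then $\psi(j)=0$. So a fixed set $Y$ can distinguish the two functions only if $|Y|<(m+1)k$ and $i\ge d$. This has probability at most
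$$\binom kd\Big(\frac{(m+1)k}{N}\Big)^d\le\Big(\frac{e\,m(m+1)k}{N}\Big)^d\le2^{-d}.$$
Fix the random bits of the algorithm and run it on $g_0$. A union bound over its queries and its output proves (c). □

### C. Placing an Arbitrary Function on the Leaves of a Tree

Fix a rooted subtree of $G$ of depth at most $r$. Let $Z$ be its set of $N\ge1$ leaves, and let $I$ be the set of its other nodes.

*Lemma 4:* Let $g$ be any monotone submodular function on $Z$ with gains at most 1. There is an h-hop independent monotone submodular function $f$ on $V$ such that
$$f(I\cup Y)=W+g(Y)\quad\text{for all }Y\subseteq Z,$$
where $W$ does not depend on $g$ and $N\le W\le|I|+N\lceil r/(h-1)\rceil$. Nodes of $I$ always have gain at least 1, and nodes outside the tree have gain 0. One query to $g$ evaluates $f$.

*Proof:* For a leaf $z$, let $P_z$ be the set of its proper ancestors whose depth is a multiple of $h-1$. It contains the root and has at most $\lceil r/(h-1)\rceil$ nodes.

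Set $w(z)=1$ for $z\in Z$, set $w(u)=1+|\{z:u\in P_z\}|$ for $u\in I$, and set $w=0$ elsewhere. Define
$$Z(S)=\{z\in S\cap Z:P_z\subseteq S\},\qquad \nu(Y)=|Y|-g(Y),$$
$$f(S)=w(S)-\nu(Z(S)).$$
The identity and the bounds hold with $W=w(I)$.

The function $\nu$ is supermodular with gains in $[0,1]$. Also $Z(S\cap S')=Z(S)\cap Z(S')$ and $Z(S\cup S')\supseteq Z(S)\cup Z(S')$. Hence $\nu(Z(\cdot))$ is supermodular, and $f$ is submodular.

Adding a leaf to $S$ enlarges $Z(S)$ by at most one element. Adding $u\in I$ enlarges it by at most $w(u)-1$ elements. This gives monotonicity and the claims on gains.

Finally, let $l(A,B)\ge h$, and name the sets so that $B$ does not contain the root. Consecutive nodes of $P_z\cup\{z\}$ are at most $h-1$ hops apart. So if this set lies in $A\cup B$, it lies entirely in $A$. Thus $Z(A\cup B)=Z(A)$ and $Z(B)=\emptyset$, which gives $f(A\cup B)=f(A)+f(B)$. □

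From now on $c=10^{-5}$. We have not optimized this constant.

*Lemma 5:* If $|I|/N+\lceil r/(h-1)\rceil\le c/\epsilon$, then $\log(Q(G,h,\epsilon)+1)\ge cN-2$.

*Proof:* Let $m=20$ and $d=\lfloor N/72000\rfloor$. The claim is trivial if $d=0$. Otherwise $k=20d\ge N/7200$.

Apply Lemma 4 to $g_R$, with $R$ random, and set $K=|I|+k$. The set $I\cup R$ is feasible, so $OPT\ge W+0.9k$.

Suppose the output $S$ satisfies $g_R(S\cap Z)=g_0(S\cap Z)$. If $S$ misses $j$ nodes of $I$, then $|S\cap Z|\le k+j$. Therefore
$$f(S)\le f(S\cup I)-j=W+g_0(S\cap Z)-j\le W+0.7k.$$
Since $k\le N\le W$, the relative error is at least
$$\frac{0.2k}{W+0.9k}\ge\frac{N}{72000\,W}>\frac{cN}{W}\ge\epsilon.$$
By Lemma 3(c), success with probability $2/3$ thus requires $q+1\ge\frac23\,2^d\ge2^{cN-2}$. □

### D. The Query Complexity

*Theorem 1:* Let $G$ be a connected graph with padding parameter $\pi$. Let $h\ge2$, $0<\epsilon<1$, and $D=\lceil\pi h/\epsilon\rceil$. Then
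$$2^{\,c\lambda(c/(2\epsilon))-2}-1\;\le\;Q(G,h,\epsilon)\;\le\;n\cdot\min\big\{2^{\mathrm{vol}(D)},\,(D+1)^{33\lambda(3D)}\big\}.$$
In particular, $D=O(h/\epsilon)$ if $G$ excludes a fixed minor.

*Proof:* There are at most $n$ clusters, and each lies in a ball of radius $D$. Lemmas 1 and 2 give the upper bound.

For the lower bound, let $r=\lfloor c/(2\epsilon)\rfloor$. We may assume $r\ge1$. A subtree of depth at most $r$ with $N=\lambda(r)$ leaves has $|I|\le Nr$, so Lemma 5 applies. □

Theorem 1 yields a dichotomy for fixed $h\ge2$ and any class of connected graphs excluding a fixed minor. Polynomially many queries suffice for every fixed $\epsilon$ if and only if $\lambda(r)=O(\log n)$ for every fixed $r$.

## V. h-HOP INDEPENDENCE ON EXPANDERS

On a bounded-degree expander, Lemma 5 gives $2^{\Omega(n)}$ queries only at error $O(1/\log n)$. Constant error needs a construction whose price does not grow with the diameter.

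### A. Making a Function Independent

For weights $w\ge0$, define
$$b=\max\big\{\min\{w(A),w(B)\}:A,B\neq\emptyset,\ l(A,B)\ge h\big\},$$
with $b=0$ if there is no such pair. For unit weights we write $b_h(G)$.

*Theorem 2:* Let $g$ be a monotone submodular function on $V$ with $g(\{v\})\le w(v)$ for all $v$. There is an h-hop independent monotone submodular function $f$ with
$$g(S)\le f(S)\le g(S)+3b\quad\text{for all }S\subseteq V.$$
Conversely, for every $G$, $h$ and $w$, some such $g$ differs from every h-hop independent function by at least $b/3$ on some set.

*Proof:* Write $\Gamma=\Gamma_{h-1}$ and $\nu=w-g$. The function $\nu$ is supermodular, and the gain of $v$ under $\nu$ lies in $[0,w(v)]$. Define
$$t(S,C)=\nu\big(S\setminus\Gamma(C)\big)+w(C)-3b,$$
$$\mu(S)=\max\Big\{0,\ \max_{w(C)\le b}t(S,C)\Big\},\qquad f=w-\mu.\tag{1}$$

If $w(C)>b$, then $w(V\setminus\Gamma(C))\le b$ by the definition of $b$. Hence $t(S,C)\le0$ whenever $b<w(C)\le2b$. It follows that
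$$t(S,C)\le\mu(S)\quad\text{for all }C\text{ with }w(C)\le2b.\tag{2}$$

*Closeness and monotonicity.* Taking $C=\emptyset$ gives $\mu\ge\nu-3b$, and clearly $\mu\le\nu$. So $g\le f\le g+3b$. Moreover, $\mu(S)=0$ when $w(S)\le2b$, and in particular $f(\emptyset)=0$. The gain of $v$ under $\mu$ lies in $[0,w(v)]$, so both $\mu$ and $f$ are monotone.

*Submodularity.* We show that $\mu(S)+\mu(S')\le\mu(S\cup S')+\mu(S\cap S')$. If $\mu(S)$ or $\mu(S')$ is zero, this follows from the monotonicity of $\mu$.

Otherwise, let $C$ and $C'$ attain the two maxima. Put $U=S\setminus\Gamma(C)$ and $U'=S'\setminus\Gamma(C')$. Then
$$U\cup U'\subseteq(S\cup S')\setminus\Gamma(C\cap C'),\qquad U\cap U'=(S\cap S')\setminus\Gamma(C\cup C').$$
Since $\nu$ is monotone and supermodular and $w$ is additive,
$$t(S,C)+t(S',C')\le t(S\cup S',C\cap C')+t(S\cap S',C\cup C').$$
As $w(C\cup C')\le2b$, Ineq. (2) finishes this step.

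*Independence.* Let $l(A,B)\ge h$, and name the sets so that $w(A)\le b$. Then $\mu(A)=0$. Take any $C$ with $w(C)\le b$. Since $B$ avoids $\Gamma(A)$,
$$\nu\big((A\cup B)\setminus\Gamma(C)\big)\le\nu\big(B\setminus\Gamma(C\cup A)\big)+w(A\setminus C).$$
Thus $t(A\cup B,C)\le t(B,C\cup A)\le\mu(B)$ by Ineq. (2). It follows that $\mu(A\cup B)=\mu(B)=\mu(A)+\mu(B)$, so $f(A\cup B)=f(A)+f(B)$.

*The converse.* Assume $b>0$. Let $g(S)=\min\{w(S),b\}$, and let $A,B$ attain $b$. Then $g(A)+g(B)-g(A\cup B)=b$. This expression is zero for an h-hop independent function, which must therefore differ from $g$ by at least $b/3$ on one of the three sets. □

Suppose that $G$ is regular, and that all nontrivial eigenvalues of its random walk matrix $M$ have absolute value at most $\sigma$. If $l(A,B)\ge h$, then
$$0=\mathbf 1_A^{\top}M^{h-1}\mathbf 1_B\ge|A||B|/n-\sigma^{h-1}\sqrt{|A||B|}.$$
Consequently,
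$$b_h(G)\le\sigma^{h-1}n.\tag{3}$$
So on an expander, *every* monotone submodular function with singleton values at most 1 is within $3\sigma^{h-1}n$ of an h-hop independent one.

### B. The $1-1/e$ Barrier

*Theorem 3:* For every $0<\delta<1/e$ there are $\gamma>0$ and $n_0$ with the following property. If $G$ is connected, $n\ge n_0$ and $b_2(G)\le\gamma n$, then $Q(G,h,1/e-\delta)\ge2^{\gamma n}$ for all $h\ge2$.

*Proof:* It suffices to treat $h=2$. Choose $m>3$ with
$$\frac{1-1/e+2/m}{1-3/m}<1-1/e+\delta.$$
Choose $0<\gamma<1/2$ with $\gamma+H(\gamma)\le1/(20m^3)$, where $H$ is the binary entropy. Let $d=\lfloor n/(9m^3)\rfloor$ and $K=k=md$. For large $n$ we have $d\ge n/(10m^3)$. Since $H(\gamma)\ge\gamma$, the number $b=b_2(G)$ satisfies $3b\le d$.

Apply Lemma 3 with $Z=V$. Let $f_R$ be obtained from $g_R$ by Eq. (1) with unit weights.

We claim that one component of $G[R]$ contains all but at most $b$ nodes of $R$. If every component had at most $b$ nodes, some union of components would have size in $(b,2b]$. The rest of $R$ would have more than $b$ nodes, as $k>3b$. This contradicts the definition of $b$. So some component has more than $b$ nodes, and the remainder then has at most $b$.

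This component shows that $OPT\ge g_R(R)-b\ge(1-3/m)k$. On the other hand, an output $S$ with $g_R(S)=g_0(S)$ has
$$f_R(S)\le g_0(S)+3b\le(1-1/e+2/m)k,$$
so it misses the required ratio.

By Eq. (1), a query to $f_R$ can be simulated with $\sum_{i\le b}\binom ni\le2^{H(\gamma)n}$ queries to $g_R$. By Lemma 3(c), an algorithm making fewer than $2^{\gamma n}$ queries succeeds with probability at most
$$\big(2^{(\gamma+H(\gamma))n}+1\big)2^{-d}\le\big(2^{d/2}+1\big)2^{-d}.$$
This is below $2/3$ for large $n$. □

For each prime $p\equiv1\pmod4$ there are infinitely many non-bipartite Ramanujan graphs of degree $\Delta=p+1$, with $\sigma\le2/\sqrt\Delta$ and girth $\Omega(\log_\Delta n)$ [7]. By Ineq. (3), Theorem 3 applies to them once $\Delta\ge4/\gamma^2$. Since $2^n$ queries always suffice, this gives the last row of Table I.

## VI. APPLICATIONS TO UAV GRIDS AND TREES

When the spacing of hovering locations equals the communication range, the UAV network of [1, Section V] over a square area is a square grid.

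*Corollary 1:* There is an absolute constant $\epsilon_0>0$ such that the following hold for all $h\ge2$ and $0<\epsilon\le\epsilon_0$.

(i) On a square grid of side at least $h/\epsilon$,
$$2^{\Omega((h/\epsilon)^2)}\le Q(G,h,\epsilon)\le n\,2^{O((h/\epsilon)^2)}.$$

(ii) On a complete binary tree of depth at least $h/\epsilon$,
$$2^{2^{\Omega(h/\epsilon)}}\le Q(G,h,\epsilon)\le n\,2^{2^{O(h/\epsilon)}}.$$
Here Algorithm 1 can be run in time $2^{2^{O(h/\epsilon)}}\mathrm{poly}(n)$.

*Proof:* Both graphs are planar, so the upper bounds follow from the term $2^{\mathrm{vol}(D)}$ in Theorem 1. For the lower bounds, assume $\epsilon\le c/8$.

(i) Let $s$ be the largest multiple of 3 not exceeding $ch/(8\epsilon)$. In an $s\times s$ subgrid, take the first row and the columns $2,5,8,\dots$. Attach every other node as a leaf to its neighboring column, and root the tree at a corner of the first row. It has depth at most $2s$, has $N\ge s^2/3$ leaves, and has $|I|\le3N$. Since $3+\lceil2s/(h-1)\rceil\le4+4s/h\le c/\epsilon$, Lemma 5 applies.

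(ii) Take the subtree of depth $r=\lfloor ch/(4\epsilon)\rfloor$ at the root. It has $N=2^r$ and $|I|\le N$. Since $1+\lceil r/(h-1)\rceil\le2+2r/h\le c/\epsilon$, Lemma 5 applies.

For the running time, split each cluster into its connected components. This leaves $X$ and $F$ unchanged, and the clusters now form a tree. Process it from the bottom up. For each cluster $P$ and size $j$, compute the best value of a connected $j$-set whose top node is the top node of $P$. To do so, enumerate its intersection with $P$. Then divide the remaining budget among the child clusters attached to this intersection, using a knapsack recursion. Sets with any other top node in $P$ are handled by the same enumeration. Each cluster takes time $2^{|P|}\mathrm{poly}(n)$, and $|P|=2^{O(h/\epsilon)}$. □

## VII. RELATED WORK

Khuller *et al.* [2] gave a constant-factor algorithm for their special submodular functions. Xu *et al.* [1] introduced h-hop independence, and Wang *et al.* [3] later obtained a ratio of $\frac{1-1/e}{2h+2}$. Cervenjak *et al.* [8] treated arbitrary monotone submodular objectives, with guarantees depending on the radius of the optimum. Inamdar *et al.* [9] studied parameterized approximations for connected coverage. These works seek efficient algorithms, whereas we measure the information that the problem requires on a given network.

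Nemhauser and Wolsey [6] showed that beating $1-1/e$ under a cardinality constraint takes superpolynomially many queries, and Vondrák [10] generalized such arguments. Their bound applies to our problem on a complete graph, where independence and connectivity impose nothing. We know of no earlier exponential query lower bound for the problem on bounded-degree graphs.

A parallel distinction is known in probability, where finitely dependent processes need not be local functions of independent variables [11].

### A. Technical Novelties

Several ingredients are borrowed. Algorithm 1 uses shifting in the style of Baker [12], through the partitions of [4], [5]. Lemma 2 is a bounded-depth form of the principle that many nodes of degree at least three force a tree with many leaves [13]. Lemma 3 follows [6]. The parameter $b_2(G)$ is a balanced variant of the bipartite hole number [14]. Using expansion to keep a truncated function submodular, as in Ineq. (2), is related to the matroids of Balcan and Harvey [15] and to a capped rank function in [16].

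To our knowledge, the two constructions that enforce independence are new. Lemma 4 shows that conditioning an h-hop independent function on a connected set can produce an arbitrary monotone submodular function, up to scaling. Eq. (1) makes a given function exactly independent, with an error that is optimal in the worst case up to a constant factor on every graph.

## VIII. CONCLUSION

We showed that h-hop independence is much weaker than locality. On minor-free networks, the cost of a $(1-\epsilon)$-approximation is exponential in the number of leaves of a subtree of depth about $1/\epsilon$. On strong expanders, independence constrains a function with unit singleton bounds only up to a small fraction of $n$. Models that rely on few evaluations should therefore assume locality explicitly.

Two questions remain open. For general graphs, the depths in the two bounds of Theorem 1 differ by a factor $O(h\log n)$, and we do not know the right parameter there. We also do not know whether a monotone submodular function that violates each independence equation by at most $\eta$ is always within $O(\eta)$ of an h-hop independent one.

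## REFERENCES

[1] W. Xu *et al.*, "An approximation algorithm for the h-hop independently submodular maximization problem and its applications," *IEEE/ACM Trans. Netw.*, vol. 31, no. 3, 2023.

[2] S. Khuller, M. Purohit, and K. K. Sarpatwar, "Analyzing the optimal neighborhood: Algorithms for partial and budgeted connected dominating set problems," *SIAM J. Discrete Math.*, vol. 34, no. 1, 2020.

[3] Z. Wang *et al.*, "Approximation algorithm and applications for connected submodular function maximization problems," *IEEE Trans. Netw.*, vol. 33, no. 1, 2025.

[4] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar, "Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs," arXiv:1311.3048.

[5] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proc. FOCS*, 1996.

[6] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, vol. 3, no. 3, 1978.

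[7] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, no. 3, 1988.

[8] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth, "A radius-sensitive approximation algorithm for connected submodular maximization," arXiv:2605.30053.

[9] T. Inamdar, S. Jana, M. Kundu, D. Lokshtanov, S. Saurabh, and M. Zehavi, "FPT approximations for connected maximum coverage," arXiv:2601.08639.

[10] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, vol. 42, no. 1, 2013.

[11] A. E. Holroyd and T. M. Liggett, "Finitely dependent coloring," *Forum Math. Pi*, vol. 4, 2016.

[12] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, no. 1, 1994.

[13] D. J. Kleitman and D. B. West, "Spanning trees with many leaves," *SIAM J. Discrete Math.*, vol. 4, no. 1, 1991.

[14] C. McDiarmid and N. Yolov, "Hamilton cycles, minimum degree, and bipartite holes," *J. Graph Theory*, vol. 86, no. 3, 2017.

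[15] M.-F. Balcan and N. J. A. Harvey, "Submodular functions: Learnability, structure, and optimization," *SIAM J. Comput.*, vol. 47, no. 3, 2018.

[16] A. N. Elmachtoub, B. Natura, and M. Neuwohner, "Settling the approximability of submodular facility location," arXiv:2610.18828.
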